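\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{The Price of Beating SGD Saturation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Uniform averaging makes stochastic gradient descent (SGD) statistically efficient in finite dimension, but it saturates in nonparametric least squares. Tail averaging removes the saturation and loses the efficiency. We determine when one pass over the data can be both efficient and minimax rate optimal, allowing arbitrary step-size schedules, minibatch sizes and averaging weights. With bounded steps, this is possible precisely below the source exponent $r=3/2$, and we find the exact order of the trade-off from that point on. Under its best schedule, uniform averaging also saturates at $3/2$ rather than $1/2$, and the cause is gradient noise. The obstruction disappears exactly when a step of order $n^{1/(2r+1+\nu)}$ is allowed, where $\nu$ is the capacity exponent. A step of larger order is necessary and sufficient to reach the exact minimax constant as well.
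\end{abstract}

\section{Introduction}

Iterate averaging entered stochastic approximation for a statistical reason. Ruppert \cite{R88} and Polyak and Juditsky \cite{PJ92} showed that the uniform average over one pass of SGD is asymptotically \emph{efficient}: its covariance matches the Cram\'er--Rao bound, constant included. Versions of this theorem hold in Hilbert spaces when the Hessian is invertible, see e.g.\ \cite{CCZ13}. In nonparametric least squares the Hessian is compact, and the usual goal is the minimax \emph{rate} under source and capacity conditions \cite{CDV07}. With a constant step-size, uniform averaging reaches this rate only up to the source exponent $r=1/2$ \cite{DB16}. M\"ucke, Neu and Rosasco \cite{MNR19} traced this saturation to the bias of averaged gradient descent. Building on \cite{LR17,JKKNS18}, they removed it by leaving a fixed fraction of the iterates out of the average. Doing so, however, multiplies the variance of each leading coordinate by a fixed factor. The remedy gives up the property for which averaging was introduced.

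Later work has refined the rates. Instance-dependent bounds for tail averaging are given in \cite{ZWBGK21,ZLG26}. The last iterate with a decaying schedule also avoids saturation \cite{ZLCF24}, and can do so without logarithmic factors \cite{LWCZZW26}. Asymptotic risks of schedules for discretely distributed features are studied in \cite{CBS26}, and bootstrap inference for averaged kernel SGD in \cite{LSY23}. We are not aware of a result that decides whether efficiency \emph{must} be sacrificed. In statistics, an estimator that is rate optimal and also efficient for smooth functionals is said to have the plug-in property of Bickel and Ritov \cite{BR03}. The question is whether one pass of SGD can have it.

This paper answers the question for all deterministic choices of step-sizes, minibatch sizes and real averaging weights. First, we find the exact order of the best risk that bounded steps allow for a given loss of efficiency. There is no conflict for $r<3/2$, a logarithmic one at $r=3/2$, and a polynomial one beyond. Second, we show that the saturation of uniform averaging at $1/2$ comes from keeping the step-size constant. Its true saturation point is $3/2$, and this barrier is stochastic. Third, we determine how long the longest step must be to cross the barrier, and how long it must be to attain Pinsker's minimax constant \cite{P80}. In both cases a single long step is enough.

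Section~\ref{sec:setting} introduces the setting. Section~\ref{sec:appet} explains where the exponent $3/2$ comes from. Section~\ref{sec:main} states and discusses the results, and Section~\ref{sec:example} works out an example. The appendices contain complete proofs.

\section{Least Squares Learning with One Pass of SGD}\label{sec:setting}

\subsection{Least squares learning}

Let $\cH$ be a separable Hilbert space. We observe $n$ independent copies of $(X,Y)\in\cH\times\mathbb R$, where $Y=\ip{w_*}{X}+\xi$. The law of $(X,\xi)$ is fixed and $w_*$ varies. The covariance operator $\Sigma=\E[X\otimes X]$, which we take to be injective, has eigenvalues $\sigma_1\ge\sigma_2\ge\dots$ and orthonormal eigenvectors $e_1,e_2,\dots$.

\begin{assumption}\label{a:noise}
Almost surely, $\|X\|\le1$, $\E[\xi\mid X]=0$ and $\E[\xi^2\mid X]=1$.
\end{assumption}
\begin{assumption}\label{a:cap}
For some $\nu\in(0,1)$ we have $\sigma_i\asymp i^{-1/\nu}$.
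\end{assumption}
\begin{assumption}\label{a:source}
For some $r\ge1/2$ and $B>0$, the vector $w_*$ lies in $\Omega=\{\Sigma^rv:\|v\|\le B\}$.
\end{assumption}

These assumptions hold throughout. The two constants in Assumption~\ref{a:noise} are normalizations, and $r\ge1/2$ is the range in which saturation is an issue. We write
\[
q=r+\tfrac12,\qquad \tau_n=n^{\frac1{2q+\nu}},\qquad \rho_n=n^{-\frac{2q}{2q+\nu}}=\tau_n^{-2q}=\tau_n^\nu/n .
\]
Thus $\rho_n$ is the minimax rate and $1/\tau_n$ is the optimal level of regularization. Unless stated otherwise, the constants $c,C$ and those hidden in $\lesssim,\asymp$ depend only on the law of $(X,\xi)$, on $r$ and on $B$.

\subsection{Schedules, minibatches and averaging}

A \emph{scheme} consists of batch sizes $b_1,\dots,b_T\ge1$ with sum $n$, step-sizes $\gamma_1,\dots,\gamma_T\ge0$, and real weights $a_0,\dots,a_T$ with sum $1$. The data are split into consecutive batches $\mathcal B_t$ of size $b_t$, and
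\[
w_0=0,\qquad w_t=w_{t-1}-\frac{\gamma_t}{b_t}\sum_{j\in\mathcal B_t}\bigl(\ip{w_{t-1}}{X_j}-Y_j\bigr)X_j,\qquad \bar w=\sum_{t=0}^Ta_tw_t .
\]
The parameters are deterministic, but may depend on $n$, $r$, $B$ and the law of $(X,\xi)$. Since $w_0=0$, normalizing the weights is no restriction. We speak of \emph{short steps} if $\max_t\gamma_t\le1/4$, the range used in \cite{MNR19}. \emph{Uniform averaging} means $a_0=0$ and $a_t=b_t/n$. \emph{Tail averaging} with $b_t=1$ and burn-in $S$ means $a_t=1/(n-S)$ for $t>S$.

\subsection{Rate optimality and efficiency}

The worst-case excess risk of a scheme is
\[
\cR=\sup_{w_*\in\Omega}\E\|\Sigma^{1/2}(\bar w-w_*)\|^2 .
\]
A sequence of schemes is \emph{rate optimal} if $\cR\lesssim\rho_n$. The sharp benchmark is Pinsker's risk $\cR_n^*\asymp\rho_n$, defined in Appendix~\ref{app:pinsker}. There we show that every scheme has $\cR\ge\cR_n^*$, and that under Gaussian noise every estimator has worst-case risk at least $(1-o(1))\cR_n^*$.

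For $f\ne0$ in the range of $\Sigma^{1/2}$, the Cram\'er--Rao bound for estimating $\ip{w_*}{f}$ under Gaussian noise is $\|\Sigma^{-1/2}f\|^2/n$. The \emph{inefficiency} of a scheme is its relative excess over this bound,
\[
\cI(f)=\sup_{w_*\in\Omega}\frac{n\,\E\ip{\bar w-w_*}{f}^2}{\|\Sigma^{-1/2}f\|^2}-1 .
\]
A sequence of schemes is \emph{efficient for $f$} if $\limsup_n\cI(f)\le0$. Our negative results assume this for a single $f$. Our positive results establish the full Polyak--Ruppert expansion
\begin{equation}\label{eq:PR}
\sup_{w_*\in\Omega}\;n\,\E\Bigl\|\Sigma(\bar w-w_*)-\frac1n\sum_{j=1}^n\xi_jX_j\Bigr\|^2\longrightarrow0 .\tag{PR}
\end{equation}
It implies that $\sqrt n\,\Sigma(\bar w-w_*)$ converges in law to $N(0,\Sigma)$ in $\cH$. It also implies efficiency for every nonzero $f$ in the range of $\Sigma$.

\section{An appetizer: Step-Sizes, Averaging and Noise}\label{sec:appet}

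A scheme acts on an eigendirection with eigenvalue $\sigma$ through a few scalar functions. Put $p_k=b_k/n$ and
\begin{gather*}
P_{k,t}(\sigma)=\prod_{j=k+1}^t(1-\gamma_j\sigma),\qquad A_k(\sigma)=\sum_{t\ge k}a_tP_{k,t}(\sigma),\\
R(\sigma)=A_0(\sigma),\qquad \phi_k(\sigma)=\gamma_k\sigma A_k(\sigma),\qquad V(\sigma)=\sum_{k=1}^T\frac{\phi_k(\sigma)^2}{p_k}.
\end{gather*}
The residual $R$ determines the bias. The number $\phi_k$ is the weight that the output gives to the label noise of batch $k$, and $V/n$ is the resulting variance. Efficiency requires $\phi_k\approx p_k$, so that all samples count equally. Tail averaging with a constant step-size and $S=n/2$ forgets the first half of the sample in every fixed direction. It has $V(\sigma_i)\to2$.

The rest of this section is informal. Take $b_t=1$ and uniform averaging, and let $s(u)=\sum_{t\le un}\gamma_t$. Then
\[
R(\sigma)\approx\int_0^1e^{-\sigma s(u)}\,du .
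\]
A constant step-size gives $s(u)=Lu$ and $R(\sigma)\approx(L\sigma)^{-1}$ for large $L\sigma$. This is the deterministic saturation described in \cite{MNR19}. But the decaying schedule $s(u)=Lu^{1/q}$ gives $R(\sigma)\lesssim(L\sigma)^{-q}$, for any $q$ we like. As far as the bias is concerned, uniform averaging need not saturate.

The cost appears in the variance. Directions with $\sigma\ll1/L$ never forget the noise injected by the early steps, and there
\[
V(\sigma)\approx\sigma^2\int_0^1s'(u)^2(1-u)^2\,du .
\]
For $s(u)=Lu^{1/q}$ the integral is finite exactly when $q<2$, that is, $r<3/2$. If we may waste a fraction $\eps$ of the sample, the singularity is cut off at $u=\eps$. The integral is then of order $L^2F(\eps)$, where
\begin{equation}\label{eq:F}
F(\eps)=\begin{cases}1,&q<2,\\ \log(1/\eps),&q=2,\\ \eps^{2/q-1},&q>2,\end{cases}\qquad 0<\eps\le\tfrac12 .
\end{equation}
We set $F(\eps)=F(1/2)$ for $\eps>1/2$. The main work is to show that no choice of batches, steps or signed weights improves on this calculation. The key is an exact identity relating different eigenvalues (Lemma~\ref{lem:id}). It shows that a scheme which is efficient in one direction must behave like uniform averaging in all much flatter directions.

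\section{Main Results and Discussion}\label{sec:main}

The price of efficiency is described by the function
\[
\Lambda(\eps)=F(\eps)^{\frac{q\nu}{2q+\nu}}=
\begin{cases}
1,&r<3/2,\\[2pt]
(\log(1/\eps))^{\frac{2\nu}{4+\nu}},&r=3/2,\\[2pt]
\eps^{-\frac{(r-3/2)\nu}{2r+1+\nu}},&r>3/2,
\end{cases}
\]
where the explicit expressions are for $\eps\le1/2$.

\begin{theo}[The trade-off]\label{th:trade}
Fix $0<a<2/(4+\nu)$. For all large $n$, uniformly in $n^{-a}\le\eps\le1/2$,
\[
\inf\bigl\{\cR:\ \text{schemes with short steps and }\cI(e_1)\le\eps\bigr\}\;\asymp\;\rho_n\,\Lambda(\eps),
\]
with constants that may also depend on $a$. The upper bound is attained with $b_t=1$, the schedule \eqref{eq:sched2}, and tail averaging with burn-in $S\asymp\eps n$.
\end{theo}

The choice of $e_1$ is immaterial. The lower bound holds for any fixed eigenvector, and the scheme in the upper bound has $\cI(e_i)\le C_i\eps$ for every fixed $i$ and large $n$. The next result shows that the best risk of uniform averaging is the value of this curve at its endpoint $\eps=n^{-2/(4+\nu)}$.

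\begin{theo}[Uniform averaging saturates at $3/2$]\label{th:unif}
Over all schemes with short steps and uniform averaging,
\[
\inf\cR\;\asymp\;
\begin{cases}
n^{-\frac{2r+1}{2r+1+\nu}},&r<3/2,\\[2pt]
n^{-\frac4{4+\nu}}(\log n)^{\frac{2\nu}{4+\nu}},&r=3/2,\\[2pt]
n^{-\frac4{4+\nu}},&r>3/2.
\end{cases}
\]
Moreover, for each $w_*\ne0$ there is $c(w_*)>0$ such that every such scheme satisfies
\[
\E\|\Sigma^{1/2}(\bar w-w_*)\|^2\ge c(w_*)\,n^{-\frac4{4+\nu}} .
\]
\end{theo}

Finally we drop the restriction to short steps. What one pass can achieve is then decided by the ratio of its longest step to $\tau_n$.

\begin{theo}[The longest step]\label{th:long}
Let $\Gamma_n\ge1/4$, and consider sequences of schemes with $\max_t\gamma_t\le\Gamma_n$.
\begin{enumerate}
\item[(a)] Let $\Gamma_n/\tau_n\to0$. If $r<3/2$, some sequence is rate optimal and satisfies \eqref{eq:PR}. If $r\ge3/2$, every sequence that is efficient for even one $f$ has $\cR/\rho_n\to\infty$.
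\item[(b)] Let $\Gamma_n\asymp\tau_n$. For every $r$, some sequence is rate optimal and satisfies \eqref{eq:PR}. However, every sequence has $\liminf_n\cR/\cR_n^*>1$.
\item[(c)] Let $\Gamma_n/\tau_n\to\infty$. For every $r$, some sequence satisfies \eqref{eq:PR} and $\cR/\cR_n^*\to1$.
\end{enumerate}
In the constructions for (b) and (c), only one step is not short.
\end{theo}

The lower bounds are proved in Appendix~\ref{app:lower}, and the upper bounds in Appendices~\ref{app:short} and~\ref{app:long}. We now comment on the results and relate them to earlier work.

\paragraph{Scope of the lower bounds:}
They hold for every law of $(X,\xi)$ that satisfies Assumptions~\ref{a:noise} and~\ref{a:cap}, and for schemes tuned with knowledge of that law. In particular they apply to bounded noise, which is the setting of \cite{MNR19}. They cover last iterates with any decay or warm-up, exponential and polynomial averages, growing batches, and extrapolation with negative weights.

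\paragraph{Two kinds of saturation:}
The effect identified in \cite{DB16,MNR19} is real for constant step-sizes. Up to $r=3/2$, however, no tail averaging is needed to remove it. For $r<3/2$, uniform averaging is rate optimal with
\begin{equation}\label{eq:power}
b_t=1,\qquad\gamma_t=\frac{\tau_n}{n}\Bigl(\frac tn\Bigr)^{-\frac{2r-1}{2r+1}} .
\end{equation}
Beyond $3/2$ no schedule of short steps helps, even when $w_*$ is an eigenvector. Saturation has been discussed before for polynomially decaying schedules \cite{DB16,GS19}, and \cite{JZZ21} shows that a small initial step-size alleviates it. Theorem~\ref{th:unif} identifies the barrier that remains for uniform averaging once the whole schedule is optimized.

\paragraph{The benefit of one long step:}
The scheme behind Theorem~\ref{th:long}(b) is simple. After a burn-in on $o(n)$ samples, it uses the harmonic rule $\gamma_t=Mb_t/N_t$. Here $M\asymp\tau_n$, and $N_t$ counts the samples used since the burn-in. The first of these batches contains half of the remaining data, and all later ones have size one. The output is the plain mean, over these samples, of the points at which their gradients were evaluated. A telescoping identity shows that the residual of this \emph{average} is exactly a residual of \emph{unaveraged} gradient descent. Minibatching here does more than parallelize: it is what allows the long step to be accurate.

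Correcting a pilot estimate with one accurate gradient is the idea of Le Cam's one-step estimator \cite[Section 5.7]{vdV98}, and it appears in streaming form in \cite{FGKS15}. Long steps followed by short ones have been used for acceleration \cite{AGZ21,KMSSVY22}. The view of averaging weights as a spectral filter comes from \cite{NR18,MNR19}. Our constructions combine these ideas within the plain SGD recursion.

\paragraph{Comparison to the finite-dimensional setting:}
When the spectrum is bounded away from zero, every direction forgets its early noise. A burn-in of vanishing relative length then removes the bias at no first-order cost, see \cite{JKKNS18}. The conflict in Theorem~\ref{th:trade} arises because one schedule must serve two groups of directions. The steep ones require a fast burn-in, and the flat ones retain the noise it creates.

\paragraph{Limitations:}
As in \cite{MNR19}, the schedules are tuned with knowledge of $n$, $r$ and $\nu$. Part (c) of Theorem~\ref{th:long} also uses the scalar tuning parameter of Pinsker's filter. Unlike \cite{MNR19}, we assume a well-specified model with constant noise variance, so that the Polyak--Ruppert covariance is the efficient one. The lower bounds do not address momentum, data-dependent schedules or repeated use of samples.

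\section{An Illustration}\label{sec:example}

Take $\nu=1/2$, the value used in the experiments of \cite{MNR19}. The table lists the exponent $\beta$ in the worst-case risk $n^{-\beta}$. The first row is from \cite{DB16}, and the others follow from our theorems.
\begin{center}
\begin{tabular}{lcc}
\hline
 & $r=1$ & $r=3$\\
\hline
Uniform averaging, constant step-size & $4/5$ & $4/5$\\
Uniform averaging, best short steps & $6/7$ & $8/9$\\
Best short-step scheme with inefficiency at most $n^{-1/3}$ & $6/7$ & $9/10$\\
Best short-step scheme with inefficiency at most $1/2$ & $6/7$ & $14/15$\\
One long step, asymptotically efficient & $6/7$ & $14/15$\\
\hline
\end{tabular}
\end{center}
The minimax exponents are $6/7$ and $14/15$.

\appendix

\section{Analysis}\label{app:analysis}

This section collects facts that hold for every scheme. Assumption~\ref{a:noise} gives $\sigma_1\le\Tr\Sigma\le1$. Assumption~\ref{a:cap} gives a constant $K\ge2$ such that
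\begin{equation}\label{eq:count}
\sum_i\min(1,\tau\sigma_i)^2\le C\tau^\nu\quad(\tau\ge1),\qquad
\#\{i:\ x/K\le\sigma_i\le x\}\ge x^{-\nu}\quad(0<x\le1).
\end{equation}
We use the notation
\[
u_k=\sum_{j\le k}p_j,\qquad s_k=\sum_{j\le k}\gamma_j,\qquad d_k=\E\|w_k-w_*\|^2,\qquad \ell_k=\E\|\Sigma^{1/2}(w_k-w_*)\|^2 .
\]
All upper bounds below are uniform in $w_*\in\Omega$.

\subsection{Filter identities and error decomposition}

\begin{lemma}\label{lem:id}
For all $k\ge0$, $\sigma\ge0$ and $\sigma'>0$,
\begin{equation}\label{eq:id}
A_k(\sigma)=A_k(\sigma')+\Bigl(1-\frac\sigma{\sigma'}\Bigr)\sum_{j>k}\phi_j(\sigma')\,P_{k,j-1}(\sigma).
\end{equation}
Moreover $\sum_k\phi_k=1-R$, and hence
\begin{equation}\label{eq:DW}
\Delta:=\sum_k\frac{(\phi_k-p_k)^2}{p_k}=V-1+2R,\qquad
W:=\sum_k\frac{(\phi_k-(1-R)p_k)^2}{p_k}=V-(1-R)^2 .
\end{equation}
\end{lemma}

\begin{proof}
Replacing one factor at a time gives
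\[
P_{k,t}(\sigma)-P_{k,t}(\sigma')=(\sigma'-\sigma)\sum_{j=k+1}^t\gamma_jP_{k,j-1}(\sigma)P_{j,t}(\sigma').
\]
Multiply by $a_t$ and sum over $t\ge k$ to get \eqref{eq:id}. The case $k=0$, $\sigma=0$ reads $1=R(\sigma')+\sum_j\phi_j(\sigma')$. Expanding the squares gives \eqref{eq:DW}.
\end{proof}

\begin{lemma}\label{lem:dec}
There are numbers $Z_i$, depending on $w_*$, with
\begin{equation}\label{eq:Z}
0\le Z_i\le\sum_k\frac{\phi_k(\sigma_i)^2}{p_k}\min\Bigl(d_{k-1},\frac{\ell_{k-1}}{\sigma_i}\Bigr),
\end{equation}
such that
\begin{align}
\sigma_i\,\E\ip{\bar w-w_*}{e_i}^2&=\sigma_iR(\sigma_i)^2\ip{w_*}{e_i}^2+\frac{V(\sigma_i)+Z_i}{n},\label{eq:coord}\\
n\,\E\Bigl\|\Sigma(\bar w-w_*)-\frac1n\sum_j\xi_jX_j\Bigr\|^2&=n\|\Sigma R(\Sigma)w_*\|^2+\sum_i\sigma_i\bigl(\Delta(\sigma_i)+Z_i\bigr).\label{eq:PRid}
\end{align}
If $\Sigma^{-1/2}f=\sum_ig_ie_i$ has norm one, then
\begin{equation}\label{eq:beta}
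1+\cI(f)\ge\sum_ig_i^2\beta_i,\qquad\text{where }\ \beta_i=V(\sigma_i)+nB^2\sigma_i^{2q}R(\sigma_i)^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\widehat\Sigma_k$ be the empirical covariance of batch $k$. Put
\[
\zeta_k=\frac1{b_k}\sum_{j\in\mathcal B_k}\xi_jX_j,\qquad\zeta_k'=(\Sigma-\widehat\Sigma_k)(w_{k-1}-w_*).
\]
Then $w_k-w_*=(I-\gamma_k\Sigma)(w_{k-1}-w_*)+\gamma_k(\zeta_k+\zeta_k')$, and therefore
\[
\bar w-w_*=-R(\Sigma)w_*+\sum_k\gamma_kA_k(\Sigma)(\zeta_k+\zeta_k').
\]
Both noise sequences are martingale differences. Since $\E[\xi\mid X]=0$, they are also uncorrelated with each other. We have $\E[\zeta_k\otimes\zeta_k]=\Sigma/b_k$ and, with $X$ independent of $w_{k-1}$,
\[
b_k\,\E\ip{\zeta_k'}{e_i}^2\le\E\bigl[\ip X{e_i}^2\ip X{w_{k-1}-w_*}^2\bigr]\le\min(\sigma_id_{k-1},\ell_{k-1}).
\]
Taking second moments gives \eqref{eq:coord}. It also gives \eqref{eq:PRid}, because $\frac1n\sum_j\xi_jX_j=\sum_kp_k\zeta_k$. For \eqref{eq:beta}, drop the contribution of the $\zeta_k'$ and maximize the squared bias over $\Omega$.
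\end{proof}

The same calculation applies to a single iterate. For $j\le t$,
\begin{align}
d_t&\le\E\|P_{j,t}(\Sigma)(w_j-w_*)\|^2+\sum_{k=j+1}^t\frac{\gamma_k^2}{b_k}(1+d_{k-1})\Tr[\Sigma P_{k,t}(\Sigma)^2],\label{eq:d}\\
\ell_t&\le\|\Sigma^{1/2}P_{0,t}(\Sigma)w_*\|^2+\sum_{k=1}^t\frac{\gamma_k^2}{b_k}(1+d_{k-1})\Tr[\Sigma^2P_{k,t}(\Sigma)^2].\label{eq:l}
\end{align}
If $\gamma_1,\dots,\gamma_t\le1$, iterating \eqref{eq:d} with $j=t-1$ gives
\begin{equation}\label{eq:gronwall}
1+d_t\le(1+B^2)\exp\Bigl(\sum_{k\le t}\gamma_k^2\Bigr).
\end{equation}

\begin{lemma}\label{lem:PR}
A sequence of schemes satisfies \eqref{eq:PR} if the following three conditions hold.
\begin{enumerate}
\item[(i)] $V(\sigma_i)+Z_i\le C$ for all $i$ and all large $n$.
\item[(ii)] $\limsup_n\sup_{w_*}(V(\sigma_i)+Z_i)\le1$ for each $i$.
\item[(iii)] $|R(\sigma)|\le C\exp(-c\sigma\tau_n/\log n)$ on $[0,1]$.
\end{enumerate}
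\end{lemma}

\begin{proof}
By (iii), the first term in \eqref{eq:PRid} is at most $Cn(\tau_n/\log n)^{-2q-1}=C\tau_n^{\nu-1}(\log n)^{2q+1}$, which tends to zero. By \eqref{eq:DW}, the nonnegative numbers $\Delta(\sigma_i)+Z_i$ are uniformly bounded and tend to zero for each $i$. Since $\sum_i\sigma_i\le1$, dominated convergence applies.
\end{proof}

\subsection{Pinsker's benchmark}\label{app:pinsker}

We adapt the classical argument of \cite{P80} to our design. Let $\pi(x)=\min(1,x^{-q})$. Define $\tau^*$ and $v_i$ by
\[
v_i=\frac1n\bigl((\tau^*\sigma_i)^q-1\bigr)_+,\qquad\sum_i\sigma_i^{-2q}v_i=B^2 .
\]
The sum is continuous in $\tau^*$ and increasing once it is positive. By \eqref{eq:count} it is of order $(\tau^*)^{2q+\nu}/n$ for large $\tau^*$. Hence $\tau^*\asymp\tau_n$. Put $\pi_i=\pi(\tau^*\sigma_i)=1/(1+nv_i)$. For every real $z$,
\begin{equation}\label{eq:square}
v_iz^2+\frac{(1-z)^2}{n}=\frac{1-\pi_i}n+\Bigl(v_i+\frac1n\Bigr)(z-\pi_i)^2 .
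\end{equation}
Pinsker's risk is
\begin{equation}\label{eq:pinsker}
\cR_n^*=\frac1n\sum_i(1-\pi_i)=B^2(\tau^*)^{-2q}+\frac1n\sum_i(1-\pi_i)^2\;\asymp\;\rho_n ,
\end{equation}
where the second equality follows from \eqref{eq:square} at $z=\pi_i$.

\begin{lemma}\label{lem:pinsker}
Every scheme satisfies
\[
\cR\ge\cR_n^*+\frac1n\sum_i\bigl[(R(\sigma_i)-\pi_i)^2+W(\sigma_i)\bigr].
\]
If $\xi$ is standard Gaussian and independent of $X$, every estimator has worst-case risk at least $(1-o(1))\cR_n^*$ over $\Omega$.
\end{lemma}

\begin{proof}
The vector with $\sigma_i\ip{w_*}{e_i}^2=v_i$ belongs to $\Omega$. Insert it in \eqref{eq:coord}, and use \eqref{eq:DW} and \eqref{eq:square}. This proves the first claim.

For the second, fix $\alpha\in(0,1)$. Give the coordinates $\sigma_i^{1/2}\ip{w_*}{e_i}$ independent priors $N(0,(1-\alpha)v_i)$. Only finitely many are nondegenerate; let $C_0$ be their covariance matrix. Given the design, the Bayes risk is $\Tr(C_0^{-1}+n\widehat C)^{-1}$, where $\widehat C$ is the empirical second-moment matrix of the corresponding variables $\sigma_i^{-1/2}\ip X{e_i}$. Since $\E\widehat C=I$, Jensen's inequality bounds the Bayes risk below by $(1-\alpha)\sum_iv_i/(1+nv_i)=(1-\alpha)\cR_n^*$.

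Under the prior, $\|\Sigma^{-r}w_*\|^2$ is a weighted sum of independent $\chi_1^2$ variables. Its mean is $(1-\alpha)B^2$, and its weights are at most $(\tau^*)^{2q}/n\lesssim\tau_n^{-\nu}$. Bernstein's inequality gives $\mathbb P(w_*\notin\Omega)\le\exp(-c_\alpha\tau_n^\nu)$. An estimator can be projected onto $\Omega$ in the norm $\|\Sigma^{1/2}\cdot\|$ without increasing its risk on $\Omega$. After this projection, Cauchy--Schwarz shows that the event $w_*\notin\Omega$ contributes $o(\rho_n)$ to its Bayes risk. Finally let $\alpha\to0$.
\end{proof}

\section{Lower Bounds}\label{app:lower}

\subsection{Efficient schemes are nearly uniform}

Put $U_k(\sigma)=\sum_{j>k}p_jP_{k,j-1}(\sigma)$. Let $\eta\ge0$, and let $\bar\sigma\in(0,1]$ satisfy $\bar\sigma\max_t\gamma_t\le1/2$. We call a scheme \emph{$(\eta,\bar\sigma)$-uniform} if there are $z_k\ge0$ with $\sum_kz_k^2/p_k\le\eta$ such that, for all $0<\sigma\le\bar\sigma$ and $k\ge1$,
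\begin{gather}
\tfrac14U_0(\sigma)-\eta\;\le\;R(\sigma)\;\le\;U_0(\sigma)+\sqrt\eta,\label{eq:N1}\\
\phi_k(\sigma)+z_k\;\ge\;\gamma_k\sigma\bigl(\tfrac14U_k(\sigma)-\eta\bigr).\label{eq:N2}
\end{gather}
On this range of $\sigma$, all the $P_{k,t}$ and $U_k$ lie in $[0,1]$.

\begin{lemma}\label{lem:near}
A scheme with short steps and uniform averaging is $(0,1)$-uniform.

Next, consider any scheme with steps at most $\Gamma$. Suppose that $\beta_i\le1+\eps$ for some $i$ and $\eps\ge0$, and that
\[
\eps':=\eps+\frac2{nB^2\sigma_i^{2q}}\le1 .
\]
Then the scheme is $(4\eps',\bar\sigma)$-uniform, with $\bar\sigma=\frac12\min(\sigma_i,1/\Gamma)$.
\end{lemma}

\begin{proof}
For uniform averaging, $\frac12P_{k,t-1}\le P_{k,t}\le P_{k,t-1}$ gives $A_k\ge U_k/2$ and $R\le U_0$. This proves the first claim.

For the second, write $\sigma'=\sigma_i$, $R'=R(\sigma')$ and $\kappa=nB^2\sigma_i^{2q}$. By \eqref{eq:DW},
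\[
\Delta(\sigma')+\kappa R'^2\le\eps+2R'\le\eps+\frac2\kappa+\frac\kappa2R'^2 .
\]
Hence $\Delta(\sigma')\le\eps'$ and $R'^2\le2\eps'/\kappa\le\eps'^2$.

Let $\sigma\le\bar\sigma$ and $\widetilde U_k=\sum_{j>k}\phi_j(\sigma')P_{k,j-1}(\sigma)$. By Cauchy--Schwarz,
\[
|\widetilde U_k-U_k|\le\sqrt{\eps'U_k}\le\tfrac12(U_k+\eps').
\]
Since $1-\sigma/\sigma'\in[1/2,1]$, it follows that
\[
\tfrac14U_k-\tfrac12\eps'\le(1-\sigma/\sigma')\widetilde U_k\le U_k+\sqrt{\eps'} .
\]
Now \eqref{eq:id} with $k=0$, together with $|R'|\le\eps'$, gives \eqref{eq:N1}. For $k\ge1$, multiplying \eqref{eq:id} by $\gamma_k\sigma$ gives
\[
\phi_k(\sigma)=\frac\sigma{\sigma'}\phi_k(\sigma')+\gamma_k\sigma\Bigl(1-\frac\sigma{\sigma'}\Bigr)\widetilde U_k .
\]
This implies \eqref{eq:N2} with $z_k=|\phi_k(\sigma')-p_k|$.
\end{proof}

\subsection{Early steps create variance}

We measure the noise injected during the first half of the pass by
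\[
\Theta^2=\sum_{k:\,u_k\le1/2}\frac{\gamma_k^2}{p_k}.
\]
The next lemma shows that this noise cannot be removed for free. Either it survives, or the later steps that erase it create as much variance themselves.

\begin{lemma}\label{lem:var}
Let $\eta_0=(256K)^{-2}$. If a scheme is $(\eta,\bar\sigma)$-uniform with $\eta\le\eta_0$ and $\Theta\ge1/\bar\sigma$, then $\sum_iV(\sigma_i)\ge\eta_0\Theta^\nu$.
\end{lemma}

\begin{proof}
Let $1/(2K\Theta)\le\sigma\le1/(2\Theta)$, and let $m$ be the first index with $u_m\ge3/4$.

Suppose first that $s_{m-1}\le\Theta$. If $u_k\le1/2$ and $k<j\le m$, then $P_{k,j-1}(\sigma)\ge1-\sigma s_{m-1}\ge1/2$. So $U_k(\sigma)\ge1/8$ for these $k$, and \eqref{eq:N2} gives $\phi_k+z_k\ge\gamma_k\sigma/64$. By Minkowski's inequality,
\[
\sqrt{V(\sigma)}+\sqrt\eta\ge\frac{\sigma\Theta}{64}\ge\frac1{128K}.
\]

Suppose next that $s_{m-1}>\Theta$. Then $P_{0,j-1}(\sigma)\le e^{-1/(2K)}\le1-1/(4K)$ for $j\ge m$, and $\sum_{j\ge m}p_j\ge1/4$. So $1-U_0(\sigma)\ge1/(16K)$. By \eqref{eq:DW} and \eqref{eq:N1},
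\[
\sqrt{V(\sigma)}\ge1-R(\sigma)\ge\frac1{16K}-\sqrt\eta .
\]
In both cases $V(\sigma)\ge\eta_0$. By \eqref{eq:count}, at least $\Theta^\nu$ eigenvalues lie in the range considered.
\end{proof}

\subsection{Small bias forces large early steps}

For $\sigma\le\bar\sigma$, let $k(\sigma)$ be the first index with $s_k>1/(2\sigma)$, or $T$ if there is none. For $j\le k(\sigma)$ we have $P_{0,j-1}(\sigma)\ge1/2$. Hence $U_0(\sigma)\ge u_{k(\sigma)}/2$, and \eqref{eq:N1} gives
\begin{equation}\label{eq:time}
u_{k(\sigma)}\le8\bigl(R(\sigma)+\eta\bigr).
\end{equation}

\begin{prop}\label{prop:lower}
For large $n$, every $(\eta,\bar\sigma)$-uniform scheme satisfies
\[
\cR\ge c\,\rho_n\,\Lambda(\delta),\qquad\text{where }\ \delta=\eta+\bar\sigma^{-q}\sqrt{\cR}/B .
\]
\end{prop}

\begin{proof}
Lemma~\ref{lem:pinsker} gives $\cR\gtrsim\rho_n$. We may therefore assume that $\delta$ is below a small constant, and in particular below $\eta_0$. Define $L$ by $\cR=B^2L^{-2q}$. Taking $w_*=B\sigma_i^re_i$ in \eqref{eq:coord} shows that $|R(\sigma_i)|\le(L\sigma_i)^{-q}$ for every $i$.

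For $l\ge0$ put $x_l=(4K)^{-l}L^{-1}\delta^{-1/q}$. The definition of $\delta$ gives $x_0\le\bar\sigma$. By \eqref{eq:count} we can pick eigenvalues $\lambda_l\in[x_l/K,x_l]$, and they satisfy
\[
4\le\lambda_{l-1}/\lambda_l\le4K^2 .
\]
Let $y_l=(L\lambda_l)^{-q}$ and $k_l=k(\lambda_l)$. Then $y_l\ge\delta\ge\eta$, so \eqref{eq:time} gives $u_{k_l}\le16y_l$. Let $l_*$ be the last index with $16y_l\le1/2$. As $\delta$ is small, $l_*\ge1$. The $y_l$ grow geometrically from $y_1\asymp\delta$ to $y_{l_*}\asymp1$.

For $l\le l_*$ we have $u_{k_l}\le1/2$, and thus $k_l<T$. Every step is at most $1/(2\lambda_l)$, so
\[
\frac1{2\lambda_l}<s_{k_l}\le\frac1{\lambda_l}.
\]
For $1\le l\le l_*$ this yields $s_{k_l}-s_{k_{l-1}}\ge1/(4\lambda_l)$. By Cauchy--Schwarz,
\[
\sum_{k_{l-1}<k\le k_l}\frac{\gamma_k^2}{p_k}\ge\frac{(s_{k_l}-s_{k_{l-1}})^2}{u_{k_l}}\ge\frac{L^2y_l^{2/q-1}}{256}.
\]
We sum over $l$. The last term suffices if $q<2$, and the first if $q>2$. If $q=2$, there are $l_*\asymp\log(1/\delta)$ equal terms. In all cases $\Theta^2\gtrsim L^2F(\delta)$.

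Cauchy--Schwarz also gives $\Theta\ge s_{k_1}>1/(2\lambda_1)\ge1/\bar\sigma$. Hence Lemma~\ref{lem:var} applies, and with \eqref{eq:coord} it gives
\[
B^2L^{-2q}=\cR\gtrsim L^\nu F(\delta)^{\nu/2}/n .
\]
Solving for $L$ proves the claim.
\end{proof}

\subsection{Proofs of the negative statements}

\begin{proof}[Lower bound in Theorem~\ref{th:trade}]
For $q<2$ it follows from Lemma~\ref{lem:pinsker}, so let $q\ge2$. By \eqref{eq:beta} and Lemma~\ref{lem:near}, the scheme is $(C\eps,\sigma_1/2)$-uniform. If $\cR\le\eps^2$, Proposition~\ref{prop:lower} gives $\cR\gtrsim\rho_n\Lambda(C\eps)\asymp\rho_n\Lambda(\eps)$. Otherwise $\cR>\eps^2$, and it suffices to check that $\eps^2\ge\rho_n\Lambda(\eps)$. For $q>2$ this is equivalent to $\eps\ge n^{-2/(4+\nu)}$. For $q=2$ it holds for large $n$ because $a<2/(4+\nu)$.
\end{proof}

\begin{proof}[Lower bounds in Theorem~\ref{th:unif}]
The scheme is $(0,1)$-uniform. Given $w_*\ne0$, choose $i$ with $\ip{w_*}{e_i}\ne0$ and let $k=k(\sigma_i)$. Either $u_k>1/2$, or $u_k\ge s_k^2/\Theta^2\ge1/(4\Theta^2)$. By \eqref{eq:time},
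\[
R(\sigma_i)\ge\tfrac1{32}\min(1,\Theta^{-2}).
\]
If $\Theta<1$, the risk at $w_*$ is bounded below by a constant. Otherwise \eqref{eq:coord} and Lemma~\ref{lem:var} bound it below by a constant times $\Theta^{-4}+\Theta^\nu/n\ge n^{-4/(4+\nu)}$. This proves the last statement of the theorem, and with it the case $q>2$.

The case $q<2$ is Lemma~\ref{lem:pinsker}. For $q=2$, either $\cR\ge n^{-1/2}$, which is more than we need, or Proposition~\ref{prop:lower} applies with $\delta\le n^{-1/4}/B$.
\end{proof}

\begin{proof}[Negative part of Theorem~\ref{th:long}(a)]
Let the sequence be efficient for $f$, normalized as in \eqref{eq:beta}, and fix $i$ with $g_i\ne0$. Since $V\ge(1-R)^2$, we have $\beta_j\ge\kappa_j/(1+\kappa_j)$ with $\kappa_j=nB^2\sigma_j^{2q}$. This lower bound increases to $1$ for every $j$. By monotone convergence, \eqref{eq:beta} forces $\beta_i\to1$.

By Lemma~\ref{lem:near}, the schemes are $(\eta_n,\bar\sigma_n)$-uniform with $\eta_n\to0$ and $1/\bar\sigma_n=o(\tau_n)$. Suppose $\cR=O(\tau_n^{-2q})$ along a subsequence. Then $\delta\to0$ in Proposition~\ref{prop:lower}. For $q\ge2$ this gives $\cR/\rho_n\to\infty$, a contradiction.
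\end{proof}

\begin{proof}[Negative part of Theorem~\ref{th:long}(b)]
Choose a constant $x\in(0,1]$ with $x\Gamma_n\le\tau^*$ for large $n$. Suppose $\cR/\cR_n^*\to1$ along a subsequence. By Lemma~\ref{lem:pinsker},
\[
\sum_i\bigl[(R(\sigma_i)-\pi_i)^2+W(\sigma_i)\bigr]=o(\tau_n^\nu).
\]
Each of the intervals $[x/(K\tau^*),x/\tau^*]$ and $[2/\tau^*,2K/\tau^*]$ contains at least $c\tau_n^\nu$ eigenvalues. So they contain eigenvalues $\sigma$ and $\sigma'$, respectively, with
\[
R(\sigma)\to1,\qquad W(\sigma')\to0,\qquad1-R(\sigma')\ge\tfrac12-o(1).
\]
By Lemma~\ref{lem:id},
\[
1-R(\sigma)=\sum_j\phi_j(\sigma')\chi_j,\qquad\chi_j=1-\Bigl(1-\frac\sigma{\sigma'}\Bigr)P_{0,j-1}(\sigma).
\]
Since $\Gamma_n\sigma\le1$, we have $\chi_j\in[\sigma/\sigma',1]$. Replace $\phi_j(\sigma')$ by $(1-R(\sigma'))p_j$ and bound the difference by Cauchy--Schwarz. This gives
\[
1-R(\sigma)\ge(1-R(\sigma'))\frac\sigma{\sigma'}-\sqrt{W(\sigma')}\ge\frac{x}{4K^2}-o(1),
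\]
which contradicts $R(\sigma)\to1$.
\end{proof}

\section{Upper Bounds with Short Steps}\label{app:short}

In this section $b_t=1$ and $T=n$.

\begin{lemma}\label{lem:short}
Let $1\le\vartheta=o(\sqrt n)$. Suppose that $\gamma_t\ge\vartheta/n$, that $n\sum_t\gamma_t^2\le C\vartheta^2$, and that $0\le a_t\le2/n$. Then, for large $n$, the steps are short, $d_t\le C$, and
\[
V(\sigma_i)+Z_i\lesssim\min(1,\vartheta\sigma_i)^2,\qquad
\cR\lesssim\sup_{0<\sigma\le1}\sigma^{2q}R(\sigma)^2+\frac{\vartheta^\nu}n .
\]
\end{lemma}

\begin{proof}
Since $\sum_t\gamma_t^2\to0$, the steps are short and \eqref{eq:gronwall} bounds $d_t$. Summing a geometric series gives $0\le A_k(\sigma)\le\min(1,2/(\vartheta\sigma))$. Hence $V=n\sum_k\gamma_k^2\sigma^2A_k^2\lesssim\min(1,\vartheta\sigma)^2$, and $Z_i\lesssim V(\sigma_i)$ by \eqref{eq:Z}. Now sum \eqref{eq:coord} over $i$ and use \eqref{eq:count}.
\end{proof}

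For $n^{-2/(4+\nu)}\le\delta\le1/4$, define $L$ and $\vartheta$ by
\[
L^{-2q}=\rho_n\Lambda(\delta),\qquad\vartheta^2=L^2F(\delta).
\]
Then $\vartheta=\tau_nF(\delta)^{q/(2q+\nu)}$ and $\vartheta^\nu/n=\rho_n\Lambda(\delta)$. As $q\ge1$, the latter is $O(n^{-2/(2+\nu)})$ on this range of $\delta$. Hence $\vartheta\lesssim n^{1/(2+\nu)}=o(\sqrt n)$. Our basic schedule is
\[
\gamma_t^\circ=\frac\vartheta n+\frac Ln\max\Bigl(\frac tn,\delta\Bigr)^{1/q-1}.
\]
Comparison with an integral gives $n\sum_t(\gamma_t^\circ)^2\lesssim\vartheta^2+L^2F(\delta)=2\vartheta^2$. Any schedule of short steps with $\gamma_t\ge\gamma_t^\circ$ has $s_t\ge L(t/n)^{1/q}$ for $t\ge\delta n$. Therefore
\begin{equation}\label{eq:bias}
\frac1n\sum_{t\ge\delta n}P_{0,t}(\sigma)\le\int_0^\infty e^{-\sigma Lu^{1/q}}du=C(L\sigma)^{-q}.
\end{equation}

\begin{proof}[Upper bound in Theorem~\ref{th:unif}]
Use $\gamma_t^\circ$ with uniform averaging. By \eqref{eq:bias}, $0\le R(\sigma)\le\delta+C(L\sigma)^{-q}$. Lemma~\ref{lem:short} gives $\cR\lesssim\delta^2+\rho_n\Lambda(\delta)$. The choice $\delta=n^{-2/(4+\nu)}$ yields the three stated rates. For $q<2$, the schedule \eqref{eq:power} also works, because it satisfies Lemma~\ref{lem:short} and \eqref{eq:bias} with $L=\vartheta=\tau_n$ and $\delta=0$.
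\end{proof}

For Theorem~\ref{th:trade} we add a small correction, which controls the boundary effects at both ends of the pass. Put $S=\lceil\delta n\rceil$ and
\begin{equation}\label{eq:sched2}
\gamma_t=\gamma_t^\circ+\frac{\log^2n}{\sqrt{Sh_t}},\qquad h_t=\max\{S,\min(t,n-t)\}.
\end{equation}

\begin{prop}\label{prop:short}
Fix $0<a<2/(4+\nu)$ and let $n^{-a}\le\delta\le1/4$. For large $n$, tail averaging with burn-in $S$ and schedule \eqref{eq:sched2} has short steps and $\cR\lesssim\rho_n\Lambda(\delta)$. For each fixed $i$ and large $n$, it also satisfies $V(\sigma_i)+Z_i\le1+C_i\delta$ and $\cI(e_i)\le C_i\delta$.
\end{prop}

\begin{proof}
\emph{Risk.} The correction contributes $O(\delta^{-1}\log^5n)$ to $n\sum_t\gamma_t^2$. If $q\le2$, then $\vartheta^2\delta\gtrsim n^{2/(4+\nu)-a}$. If $q>2$, then $(\vartheta^2\delta)^{q+\nu/2}=n\delta^{(4+\nu)/2}$. In both cases $\vartheta^2\delta$ exceeds a positive power of $n$, so the contribution is $o(\vartheta^2)$. Lemma~\ref{lem:short} and \eqref{eq:bias} give the risk bound.

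For the rest of the proof fix $\sigma=\sigma_i$, and let constants depend on $i$.

\emph{Bias.} We have $s_S\ge\log^2n$. Hence $0\le R(\sigma)\le\exp(-\sigma\log^2n)$, and $nR(\sigma)^2=o(\delta)$.

\emph{Label noise.} For $k\le t\le k+h_k/2$, each of the three terms of the schedule changes by a relative amount $O((t-k)/h_k)$ between times $k$ and $t$. Put
\[
\omega_k=\Bigl\lceil\frac{8\log n}{\gamma_k\sigma}\Bigr\rceil,\qquad\theta_k=\frac{\omega_k}{h_k}.
\]
The correction term ensures that
\[
\frac1n\le\theta_k\le\frac C{\log n}\sqrt{\frac S{h_k}}=o(1).
\]
So $\gamma_t=\gamma_k(1+O(\theta_k))$ for $k\le t\le k+\omega_k$, and $P_{k,t}(\sigma)\le n^{-4}$ for $t\ge k+\omega_k$. Comparison with geometric series gives
\[
\gamma_k\sigma\sum_{t=k}^nP_{k,t}(\sigma)\le1+C\theta_k,
\]
and the left side is at least $1-C\theta_k$ whenever $k+\omega_k\le n$. This last condition holds for $S<k\le n-S$, since then $h_k\le n-k$. Thus $0\le n\phi_k(\sigma)\le C$ for all $k$, and $n\phi_k(\sigma)=1+O(\delta+\theta_k)$ for $S<k\le n-S$. It follows that
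\[
\Delta(\sigma)=\frac1n\sum_k(n\phi_k(\sigma)-1)^2\lesssim\delta+\frac S{n\log^2n}\sum_k\frac1{h_k}\lesssim\delta .
\]
By \eqref{eq:DW} and $R\ge0$, we get $V(\sigma)\le1+C\delta$.

\emph{Design noise.} By \eqref{eq:Z} and $n\phi_k\le C$, we have $Z_i\lesssim\frac1n\sum_{t<n}\ell_t$. We bound this sum using \eqref{eq:l}. Since $q\ge1$, the first term there is $O(\min(1,s_t^{-2}))$. For $t\ge S$ we have $s_t\ge\sqrt{t/S}\,\log^2n$. So these terms sum to $O(S)$.

For the second term, use $d_t\le C$ and $\sum_{t\ge k}\sigma_jP_{k,t}(\sigma_j)^2\le n/\vartheta$ for every $j$. Its sum over $t$ is at most
\[
C\,\frac n\vartheta\sum_k\gamma_k^2\lesssim\vartheta\le\sqrt n\le\delta n .
\]
Hence $Z_i\lesssim\delta$. The bound on $\cI(e_i)$ now follows from \eqref{eq:coord}.
\end{proof}

\begin{proof}[Upper bound in Theorem~\ref{th:trade}]
Apply Proposition~\ref{prop:short} with a slightly larger $a$ and with $\delta=\eps/\max(2,C_1)$. Note that $\Lambda(\delta)\asymp\Lambda(\eps)$.
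\end{proof}

\begin{proof}[Positive part of Theorem~\ref{th:long}(a)]
Take $\delta=1/\log n$ in Proposition~\ref{prop:short}. As $q<2$, the scheme is rate optimal and $L=\tau_n$. Conditions (i) and (ii) of Lemma~\ref{lem:PR} follow from Lemma~\ref{lem:short} and Proposition~\ref{prop:short}. Condition (iii) follows from $0\le R(\sigma)\le e^{-\sigma s_S}$ and $s_S\ge L\delta^{1/q}\ge\tau_n/\log n$.
\end{proof}

\section{Upper Bounds with One Long Step}\label{app:long}

\subsection{The scheme and its filters}

Fix an integer $J\ge1$. Let $\tau\asymp\tau_n$ and $1/\log n\le\delta\le1/2$, and put
\[
S=\lceil n/\log n\rceil,\qquad m=\lfloor\delta(n-S)\rfloor,\qquad N=n-S-m,\qquad M=J\tau N/m .
\]
The pass has three phases.
\begin{enumerate}
\item Take $S$ steps with batch size $1$ and step-size $\gamma'=\tau/(S\log n)$.
\item Take one step with batch size $N$ and step-size $M$.
\item Take $m$ steps with batch size $1$ and step-sizes $M/(N+l)$, for $l=1,\dots,m$.
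\end{enumerate}
For large $n$ we have $N\ge\max(m,n/3)$ and $M=O(\tau\log n)$. The step-sizes of the third phase lie in $[J\tau/(2m),J\tau/m]$. Since $q\ge1$, the ratio $\tau^2/n$ is bounded by a negative power of $n$. In particular, all steps but one tend to zero.

For $1\le j\le m$, consider the running average
\[
\bar w^{(j)}=\frac1{N+j}\Bigl(Nw_S+\sum_{l=1}^jw_{S+l}\Bigr).
\]
To compute its filters, define for $0\le k\le j$
\[
Q_{k,j}(\sigma)=\prod_{l=k+1}^j\Bigl(1-\frac{M\sigma}{N+l}\Bigr),\qquad G_k=\sum_{l=k+1}^jQ_{k,l-1}.
\]
We have $(N+l)Q_{k,l}-(N+l-1)Q_{k,l-1}=(1-M\sigma)Q_{k,l-1}$, and also $Q_{k,l-1}-Q_{k,l}=\frac{M\sigma}{N+l}Q_{k,l-1}$. Summing these relations over $l$ gives, for $0<\sigma\le1$,
\begin{gather}
(1-M\sigma)G_k=(N+j)Q_{k,j}-(N+k),\label{eq:I1}\\
N(1-Q_{k,j})\le M\sigma G_k\le(N+j)(1-Q_{k,j}).\label{eq:I2}
\end{gather}
The filters of $\bar w^{(j)}$ are therefore
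\begin{equation}\label{eq:filters}
A_S=\frac{N+(1-M\sigma)G_0}{N+j}=Q_{0,j},\qquad
\frac{\phi_{S+1+k}}{b_{S+1+k}}=\frac{M\sigma G_k}{(N+k)(N+j)}\quad(0\le k\le j).
\end{equation}
Later $\phi$'s vanish, and $A_k=P_{k,S}A_S$ for $k\le S$. The first identity in \eqref{eq:filters} is the cancellation announced in Section~\ref{sec:main}: the residual of the average is a product of contractions.

\begin{lemma}\label{lem:long}
Fix real numbers $c_1,\dots,c_J$ with sum $1$, and let $\bar w=\sum_{l=1}^Jc_l\bar w^{(j_l)}$ with $j_l=\lfloor lm/J\rfloor$. Write $\mu(\sigma)=\min(1,\tau\sigma)$. Then, uniformly in $\sigma\in(0,1]$ and in $i$,
\begin{gather*}
|R(\sigma)|\le|A_S(\sigma)|\le Ce^{-\tau\sigma/4},\qquad|\phi_k(\sigma)|\le Cp_k\mu(\sigma)\quad(k>S),\\
\sum_{k\le S}\frac{\phi_k(\sigma)^2}{p_k}=o(1)\,\mu(\sigma)^2,\qquad Z_i=o(1)\,\mu(\sigma_i)^2 .
\end{gather*}
The constants may depend on $J$ and on the $c_l$.
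\end{lemma}

\begin{proof}
The filters are linear in the weights. Since $j_l\ge m/(2J)$, we have $0\le Q_{0,j_l}\le e^{-\tau\sigma/4}$, which gives the first claim. The second follows from \eqref{eq:I2}, \eqref{eq:filters} and $1-Q_{k,j}\le\min(1,J\tau\sigma)$. For the third,
\[
\sum_{k\le S}\frac{\phi_k^2}{p_k}\le nS\gamma'^2\sigma^2A_S^2\le\frac C{\log n}(\tau\sigma)^2e^{-\tau\sigma/2}.
\]

During the first phase, $d_t\le C$ by \eqref{eq:gronwall}. In view of \eqref{eq:Z}, the last claim follows once we show that $d_S\to0$ and $\bar d:=\frac1m\sum_{l=1}^md_{S+l}\to0$. From \eqref{eq:d} and \eqref{eq:l},
\[
d_S\lesssim\Bigl(\frac\tau{\log n}\Bigr)^{-2r}+\frac{\tau^2}n\to0,\qquad
\ell_S\lesssim\Bigl(\frac\tau{\log n}\Bigr)^{-2q}+\frac\tau n .
\]
The long step amplifies the error, but only briefly:
\[
\frac1m\sum_{l=1}^mP_{S,S+l}(\sigma)^2\le(1+M^2\sigma^2)\,\frac1m\sum_{l=1}^mQ_{0,l-1}\le1+\frac{2M^2\sigma}\tau .
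\]
Averaging \eqref{eq:d} with $j=S$ over $t=S+1,\dots,S+m$ therefore gives
\[
\bar d\le d_S+\frac{2M^2}\tau\ell_S+\frac{M^2}N(1+d_S)+\frac{J^2\tau^2}m(1+\bar d).
\]
Up to powers of $\log n$, each of $M^2\ell_S/\tau$, $M^2/N$ and $\tau^2/m$ is $O(\tau^{1-2q}+\tau^2/n)$. They all tend to zero. As $\bar d$ is finite, $\bar d\to0$.
\end{proof}

In particular, conditions (i) and (iii) of Lemma~\ref{lem:PR} hold. By \eqref{eq:coord} and \eqref{eq:count}, these schemes are also rate optimal.

\subsection{Proofs of the remaining statements}

\begin{proof}[Positive part of Theorem~\ref{th:long}(b)]
Take $J=1$, $\delta=1/2$ and $\tau=\Gamma_n/2$. Then $\bar w=\bar w^{(m)}$, and $M\le\Gamma_n$ for large $n$. Only condition (ii) of Lemma~\ref{lem:PR} remains to be checked. By \eqref{eq:I1} and \eqref{eq:I2},
\[
M\sigma G_k\le N+k+G_k\le(N+k)\Bigl(1+\frac2{M\sigma}\Bigr).
\]
With \eqref{eq:filters} and Lemma~\ref{lem:long}, this gives, for each fixed $i$,
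\[
V(\sigma_i)+Z_i\le\frac n{n-S}\Bigl(1+\frac2{M\sigma_i}\Bigr)^2+o(1)\longrightarrow1 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:long}(c)]
Fix $\alpha\in(0,1)$. We first construct $\psi(x)=\sum_{l=1}^Jc_le^{-lx}$ with $\sum_lc_l=1$ and
\begin{equation}\label{eq:approx}
x^q|\psi(x)|\le1+\alpha,\qquad|\psi(x)-\pi(x)|\le\alpha\min(1,x)\qquad(x\ge0).
\end{equation}
Multiply $\pi$ by a continuous, compactly supported cutoff with values in $[0,1]$ that equals $1$ on $[0,(2/\alpha)^{1/q}]$. The result $\tilde\pi$ satisfies $x^q\tilde\pi\le1$ and $|\tilde\pi-\pi|\le\frac\alpha2\min(1,x)$. With $y=e^{-x}$, the function $(\tilde\pi(x)-y)/(y(1-y))$ equals $1/y$ near $y=1$ and $-1/(1-y)$ near $y=0$. So it is continuous on $[0,1]$. If a polynomial $g$ approximates it closely enough in the uniform norm, then $\psi=y+y(1-y)g(y)$ satisfies \eqref{eq:approx}.

Use the coefficients of $\psi$ in Lemma~\ref{lem:long}, with $\tau=\tau^*$ and $\delta=\min(\Gamma_n/\tau_n,\log n)^{-1/2}$. Then $\delta\to0$, and $M=O(\tau/\delta)=o(\Gamma_n)$. The step-sizes of the third phase are $(1+o(1))J\tau/m$. Writing $x=\tau\sigma$, we get $Q_{0,j_l}(\sigma)=e^{-(l+o(1))x}$, uniformly in $\sigma\in(0,1]$. By \eqref{eq:I2} and \eqref{eq:filters},
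\[
A_S(\sigma)=\psi(x)+o(1)\,xe^{-x/2},\qquad\phi_{S+1}(\sigma)=1-\psi(x)+o(1)\,\mu(\sigma).
\]
Also $p_{S+1}\to1$ and $\sum_{k>S+1}p_k\le\delta$. Lemma~\ref{lem:long} then gives, uniformly in $i$,
\[
V(\sigma_i)+Z_i=(1-\psi(\tau\sigma_i))^2+o(1)\,\mu(\sigma_i)^2 .
\]
For fixed $i$ this tends to $1$, so \eqref{eq:PR} holds by Lemma~\ref{lem:PR}. Summing \eqref{eq:coord} and using \eqref{eq:approx}, \eqref{eq:count} and \eqref{eq:pinsker}, we obtain
\[
\cR\le(1+\alpha+o(1))^2B^2\tau^{-2q}+\frac1n\sum_i(1-\pi_i)^2+(C\alpha+o(1))\frac{\tau^\nu}n
\le(1+C\alpha+o(1))\,\cR_n^*,
\]
where $C$ does not depend on $\alpha$.

Thus for each $\alpha$ there is $n(\alpha)$ beyond which three things hold: the steps are at most $\Gamma_n$, the left side of \eqref{eq:PR} is at most $\alpha$, and $\cR\le(1+2C\alpha)\cR_n^*$. Let $\alpha=\alpha_n$ tend to zero slowly enough that $n\ge n(\alpha_n)$. Together with $\cR\ge\cR_n^*$, this completes the proof.
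\end{proof}

\end{document}
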